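# Overcooked FRITES: The Sharp Worst-Case Slowdown from a Longer Diffusion Horizon in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FRITES samples a posterior under a diffusion prior by alternating a tilted forward SDE with the reverse SDE over a horizon $t$. Its spectral gap grows with $t$, and its authors conclude that the longest admissible horizon mixes fastest. We determine how much of this conclusion survives, for linear measurements with Gaussian noise and exact transition kernels.

The mixing time is not monotone. For finitely supported priors in $\mathbb R^3$ and one scalar measurement, the longest horizon can be exponentially slower than a slightly shorter one.

We then find the worst possible slowdown. Suppose that lengthening the horizon multiplies the effective noise variance by $r>1$, and put $\gamma=(r+1)/(r-1)$. For every prior, if the shorter horizon mixes in $n$ iterations from every initialization, then the longer one mixes in $O(\gamma^{2n}\log H)$ iterations from any initialization of relative entropy at most $H$, where $H\ge2$. Finitely supported priors attain this bound up to a factor depending only on $r$, provided that $n$ is large, $H\ge\gamma^{20n}$, and the measurement operator has a large enough kernel. With a large enough kernel, the mixing times at finitely many horizons can also be prescribed to be any sufficiently large integers, up to an additive $2$. These last three results also apply to the step size of the proximal sampler.

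## 1 Introduction

In a linear inverse problem, one observes a noisy linear image of an unknown signal. The observation rarely determines the signal, so one supplies a prior and samples from the posterior. Diffusion models (Song et al., 2021) are attractive priors for this purpose, and several recent methods turn them into Markov chains that add noise and then remove it. Each such method must decide how much noise to add.

FRITES (Anonymous, 2026) is a clean setting in which to study this choice. It builds on tilted transport (Bruna & Han, 2024), and it preserves the posterior exactly for every horizon $t$ up to a blow-up time $T^*$. The horizon therefore affects only the speed of convergence. Theorem 4 of that paper shows that the second eigenvalue decreases with $t$. It also asserts, as an equivalent statement, that the total variation mixing time decreases with $t$.

The two statements are different. Comparing eigenvalues only shows that the longer horizon loses at most a factor of order $\log(2+\chi^2)$, where $\chi^2$ is the initial divergence. This leaves open whether any loss occurs for Gaussian noising chains, and how large it can be. Appendix A reviews earlier work.

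In this paper we answer both questions for the exact FRITES kernel. Our contributions are the following.

- **Comparison.** For every prior and initialization, one iteration at the longer horizon removes at least a fraction $1/(1+\gamma^{2n-1})$ of the relative entropy removed by $n$ iterations at the shorter one (Theorem 1). Here $\gamma>1$ is an explicit function of the ratio of noise levels. A dimension-free comparison of mixing times follows (Corollary 1).
- **Counterexample.** For finitely supported priors in three dimensions, moving from $t$ to $T^*$ can turn $O(n)$ iterations into $e^{\Omega(n)}$ (Theorem 2). The failure persists for Gaussian mixture priors, with initializations in a fixed ball (Proposition 2).
- **Sharpness.** In high dimension, and for large $n$ and large initial entropy, Corollary 1 is optimal up to a factor depending only on the noise ratio (Theorem 3). In high dimension, sufficiently large mixing times at finitely many horizons can be prescribed independently, up to an additive $2$ (Theorem 4).

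## 2 Preliminaries

### 2.1 Linear inverse problems and FRITES

Let $p_0$ be any probability measure on $\mathbb R^d$, and let $y$ be an observation of $Ax$ with noise $\mathcal N(0,\sigma_y^2I)$. The posterior is

$$q_0(dx)\propto \exp\big(-\tfrac12x^\top Qx+b^\top x\big)\,p_0(dx),\qquad Q=\sigma_y^{-2}A^\top A,\quad b=\sigma_y^{-2}A^\top y.$$

Put $s_t=e^{2t}-1$ and $T^*=\frac12\log(1+\|Q\|^{-1})$. We assume exact scores and exact integration of both SDEs. After the intermediate state is rescaled by $e^t$, one FRITES iteration from $x$ is

$$w\sim\mathcal N\big((I-s_tQ)x+s_tb,\ s_t(I-s_tQ)\big),\qquad \mathbb P(X'\in dx'\mid w)\propto e^{-\|w-x'\|^2/(2s_t)}\,p_0(dx'). \tag{1}$$

Appendix B.1 derives this formula, which extends continuously to $t=T^*$. We write $K_t$ for this kernel and $K_t^{(N)}p$ for the law after $N$ iterations from $p$. For $A=0$ we have $T^*=\infty$, and Eq. (1) is the proximal sampler with step size $s_t$ (Lee et al., 2021).

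Define

$$B_t=s_t^{-1}I-Q\succeq0,\qquad \beta_t=\|B_t\|=s_t^{-1}-\lambda_{\min}(Q).$$

A *horizon* is a finite $t\in(0,T^*]$ with $\beta_t>0$. The last condition only excludes the case in which $Q$ is scalar and $t=T^*$, where one iteration gives an exact sample. For horizons $t<t'$, set

$$r=\frac{\beta_t}{\beta_{t'}}>1,\qquad \gamma=\frac{r+1}{r-1}. \tag{2}$$

Let $\mathcal W$ be the eigenspace of the smallest eigenvalue of $Q$. If $A$ is not injective, then $\mathcal W=\ker A$ and $r=s_{t'}/s_t$.

### 2.2 Mixing time

The mixing time from $p$ and the worst-case mixing time are

$$\tau_t(p)=\min\{N:\|K_t^{(N)}p-q_0\|_{\rm TV}\le1/4\},\qquad \tau_t=\sup_p\tau_t(p).$$

Since $\tau_t$ can be infinite for priors of unbounded support, we also use the *entropy half-life*

$$h_t=\min\big\{n\ge1:\ \mathrm{KL}(K_t^{(n)}p\,\|\,q_0)\le\tfrac12\mathrm{KL}(p\,\|\,q_0)\text{ for all }p\big\}.$$

One always has $h_t\le\tau_t$ (Appendix B.2). Finally, $\lambda_t$ is the norm of $K_t$ on the mean-zero functions in $L^2(q_0)$.

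## 3 Method

### 3.1 FRITES as a Gaussian channel

We first rewrite the chain in terms of the posterior alone.

**Lemma 1 (Channel form).** *One iteration of $K_t$ from $x$ amounts to drawing $Y\sim\mathcal N(B_t^{1/2}x,I)$ and then taking the reverse step*

$$\mathbb P(X'\in dx'\mid Y)\propto\exp\big(-\tfrac12\|Y-B_t^{1/2}x'\|^2\big)\,q_0(dx'). \tag{3}$$

*For horizons $t<t'$, a sample from $\mathcal N(B_{t'}^{1/2}x,I)$ can be generated from a sample from $\mathcal N(B_t^{1/2}x,rI)$ without knowledge of $x$.*

The proof is in Appendix B.1. In this sense, the longer horizon multiplies the noise variance by at least $r$.

### 3.2 Comparing two horizons

Data processing compares the two forward steps. It does not compare several iterations, because the chains then visit different distributions. The following theorem does, with no assumption on the prior.

**Theorem 1 (Entropy comparison).** *Let $t<t'$ be horizons. For every prior, every $n\ge1$ and every $p$ with $\mathrm{KL}(p\|q_0)<\infty$,*

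$$\mathrm{KL}(p\|q_0)-\mathrm{KL}(K_t^{(n)}p\|q_0)\le(1+\gamma^{2n-1})\big[\mathrm{KL}(p\|q_0)-\mathrm{KL}(K_{t'}p\|q_0)\big]. \tag{4}$$

**Corollary 1.** *Suppose that $h_t\le n$, as holds when $\tau_t\le n$. Then $h_{t'}\le4\gamma^{2n}$. Moreover, if $H\ge1$ and $\mathrm{KL}(p\|q_0)\le H$, then*

$$\tau_{t'}(p)\le\big\lceil4\gamma^{2n}\log(8H)\big\rceil. \tag{5}$$

Both are proved in Appendix C.1. An iteration that removes little entropy moves the noised law only a short Wasserstein distance. The longer horizon can spend part of its extra noise on crossing several such distances at once, and the rest on imitating the next iteration. Consequently, if the longer horizon makes little progress, the progress of the shorter one can grow at most geometrically. Optimizing the division of the noise gives the rate $\gamma^2$.

### 3.3 Spectral gap and log-concave priors

The exponential factor in Eq. (5) does not show in the spectrum, and it is unnecessary for log-concave priors.

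**Proposition 1.** *Let $t<t'$ be horizons.*

*(i) For every prior, $\lambda_{t'}\le\lambda_t/(\lambda_t+r(1-\lambda_t))$. Equality holds for isotropic Gaussian priors.*

*(ii) If $p_0$ is log-concave and $h_t<\infty$, then $h_{t'}\le\lceil80h_t/(r-1)\rceil$.*

The proof is in Appendix C.3. For general priors, the next section shows that Eq. (5) is attained.

## 4 Examples

### 4.1 Discrete prior with one scalar measurement

Take $d=3$ and $Ax=x_3$, so that $s_{T^*}=\sigma_y^2$. We compare $T^*$ with the horizon $t$ defined by $s_t=\omega\sigma_y^2$, where $\omega$ may be arbitrarily close to $1$.

**Theorem 2 (Exponential slowdown in dimension three).** *For every $\omega\in(1/2,1)$ there is $c_\omega>0$ with the following property. For all large $n$ there is a finite set $\mathcal S\subset\mathbb R^3$, containing points $x^\circ$ and $x^*$ with $Ax^*=0$, such that for every prior with support $\mathcal S$ and all sufficiently small $\sigma_y$ and $|y|$,*

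$$\tau_t\le n+2,\qquad\text{while}\qquad \tau_{T^*}(p)\ge c_\omega(1-\omega)^{-n}\quad\text{whenever }p(\{x^\circ\})\ge1/3.$$

The prior may be uniform on $\mathcal S$. It may instead give mass $1/3$ to each of $x^*$ and $x^\circ$. In that case, at small noise, the theorem covers a typical measurement of the likely signal $x^*$, with the chain initialized from the prior.

The proof is in Appendix C.4. The atoms lie on a paraboloid shaped like a slightly tilted pipe. At horizon $T^*$, the chain walks along the top of the pipe one atom at a time. At horizon $t$, its step falls between two of these atoms. It then slips down the side, where its distance from the top grows geometrically.

### 4.2 A matching lower bound

A construction in higher dimension attains both factors in Eq. (5) simultaneously.

**Theorem 3 (Sharpness).** *For every $r>1$ there are $c_r,C_r,n_r>0$ with the following property. Let $n\ge n_r$ and $H\ge\gamma^{20n}$. Take any $A$, $\sigma_y$, $y$ and horizons $t<t'$ with ratio $r$ in Eq. (2), such that $\dim\mathcal W\ge C_r\gamma^{2n}\log H$. Then there are a finitely supported prior and an initialization $p$ with $\mathrm{KL}(p\|q_0)\le H$ for which*

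$$\tau_t\le n,\qquad \tau_{t'}(p)\ge c_r\gamma^{2n}\log H,\qquad h_{t'}\ge c_r\gamma^{2n}.$$

The proof is in Appendix C.5. In this range, the worst-case mixing time at the longer horizon is therefore

$$\Theta_r\Big(\Big(\frac{r+1}{r-1}\Big)^{2n}\log H\Big).$$

In particular, the base $\gamma^2$ in Theorem 1 cannot be lowered. The base grows as $r\downarrow1$, so a small increase of the horizon permits a higher exponential rate of slowdown than a large one.

### 4.3 Prescribed mixing times

The prior of Theorem 3 can be tuned to be slow at one horizon of a given finite list and fast at all the others. Products of such priors give the following result, proved in Appendix C.7.

**Theorem 4 (Arbitrary profiles).** *Let $t_1<\dots<t_k$ be horizons, with $k\ge2$. There is $N_0$, depending only on $\beta_{t_1},\dots,\beta_{t_k}$, with the following property. If $M_1,\dots,M_k\ge N_0$ are integers, $\dim\mathcal W\ge\sum_j(M_j+1)$, and $\delta>0$, then some finitely supported prior satisfies*

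$$M_j\le\tau_{t_j}\le M_j+2\quad\text{and}\quad\lambda_{t_j}\le\delta\qquad(1\le j\le k).$$

Every ordering of the $k$ mixing times thus occurs, even when all the spectral gaps are close to $1$.

### 4.4 Gaussian mixture priors

Assumption 1 of Anonymous (2026) asks for a positive prior density; its other conditions concern only the likelihood. Smoothing our priors gives such a density.

**Proposition 2.** *Let $p_0$ be finitely supported. Let $q_0^\delta$ and $K_{t,\delta}$ be the posterior and the kernel for the prior $p_0*\mathcal N(0,\delta^2I)$. For each horizon $t$ and each $N\ge1$,*

$$\|K_{t,\delta}^{(N)}p-q_0^\delta\|_{\rm TV}\longrightarrow\|K_t^{(N)}p-q_0\|_{\rm TV}\qquad(\delta\to0),$$

*uniformly over $p$ in any tight family.*

The proof is in Appendix C.8. In the proofs of Theorems 2–4, the relevant total variation distances are bounded away from $1/4$. The mixing-time bounds therefore hold for Gaussian mixture priors too, if initializations are restricted to a fixed ball containing the atoms.

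## 5 Conclusion

A longer horizon never worsens the spectral gap of exact FRITES, but it can increase the mixing time exponentially. We bounded this loss for all priors and showed that the bound is sharp in high dimension.

The examples are worst-case constructions with well-separated modes, and we do not claim that image priors behave in this way. Two quantitative questions remain open: the optimal exponent in a fixed dimension, and the optimal bound when $H<\gamma^{20n}$.

## AI use statement

An AI system produced the results, proofs and text of this paper. The proofs have not been machine-checked, and no claim relies on a numerical experiment.

# Appendix

Appendix A discusses related work, Appendix B collects background facts, and Appendix C contains the proofs.

## A Related works

Gaussian noising chains are usually analyzed under assumptions on the target. Lee et al. (2021) and Chen et al. (2022) treat the proximal sampler under log-concavity or functional inequalities, and relate it to the proximal point method. Our examples use this relation in the low-temperature limit. Chen et al. (2026) bound the spectral gap for mixtures. Wang et al. (2026) obtain an exact split Gibbs sampler for linear problems through a covariance correction, and discuss an example in which more noise helps. The bounds in these works improve with the noise level, but they do not compare the actual mixing times at two levels for a general target.

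A second line of work studies entropy contraction. Klartag & Ordentlich (2024) bound the contraction of one Gaussian noising step by the Poincaré and log-Sobolev constants. Proposition 1(i) is a two-level version of their Poincaré bound, obtained from the maximal-correlation description of Gibbs samplers (Liu et al., 1994). Caputo et al. (2024) show that, for general reversible chains, $m+1$ steps can contract entropy arbitrarily better than $m$ steps. Theorem 1 shows that for Gaussian noising chains a comparison holds once the single step uses more noise. Its ingredients are Talagrand's inequality and the shifted-divergence method of Feldman et al. (2018) and Altschuler & Chewi (2025). The idea of summing transport distances along an entropy-dissipating evolution comes from Otto & Villani (2000).

A third line studies the sensitivity of mixing times. Peres & Winkler (2013) prove that extra updates cannot delay monotone spin systems started from an extremal state, and Holroyd (2011) gives counterexamples outside that setting. Ding & Peres (2013) and Hermon & Peres (2018) show that bounded changes of edge weights can change mixing times by unbounded factors. It is therefore known that spectral comparisons need not transfer to total variation. Our setting is more rigid, since the Gaussian channel determines both kernels from one target. The only general comparison of two horizons that we know of is $\tau_{t'}(p)=O(\tau_t\log(2+\chi^2(p\|q_0)))$. It follows from eigenvalue monotonicity and standard estimates (Levin & Peres, 2017, Chapter 12). For fixed $\tau_t$ and $r$, Corollary 1 replaces $\log\chi^2$ by $\log\mathrm{KL}$.

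## B Preliminaries and backgrounds

### B.1 The FRITES kernel and proof of Lemma 1

The forward SDE of FRITES is

$$dX_t=\big(-(I+2Q_t)X_t+2b_t\big)dt+\sqrt2\,dW_t,$$

where $\dot Q_t=2(I+Q_t)Q_t$ and $\dot b_t=(I+2Q_t)b_t$, with initial values $Q$ and $b$. The solutions are $Q_t=e^{2t}Q(I-s_tQ)^{-1}$ and $b_t=e^t(I-s_tQ)^{-1}b$.

The SDE is linear, so $X_t$ is Gaussian given $X_0=x$. Substitution in the moment equations verifies that its mean is $e^{-t}((I-s_tQ)x+s_tb)$ and its covariance is $e^{-2t}s_t(I-s_tQ)$. The reverse SDE samples $X_0$ given $X_t$ under the untilted Ornstein–Uhlenbeck process. Setting $w=e^tX_t$ gives Eq. (1).

*Proof of Lemma 1.* Since $I-s_tQ=s_tB_t$, we can realize $w$ as $s_t(b+B_t^{1/2}Y)$. Up to a term independent of $x'$, the exponent in Eq. (1) is then

$$-\tfrac12x'^\top Qx'+b^\top x'-\tfrac12\|Y-B_t^{1/2}x'\|^2.$$

This gives Eq. (3).

Next, $B_t=B_{t'}+(r-1)\beta_{t'}I\succeq rB_{t'}$. Hence there is a matrix $C$ with $\|C\|\le1$ and $C(B_t/r)^{1/2}=B_{t'}^{1/2}$. If $Y_r\sim\mathcal N(B_t^{1/2}x,rI)$ and $Z$ is an independent standard Gaussian, then $CY_r/\sqrt r+(I-CC^\top)^{1/2}Z$ has law $\mathcal N(B_{t'}^{1/2}x,I)$. □

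### B.2 Standard inequalities

Write $\mathcal N_v=\mathcal N(0,vI)$. Let $\mathrm{FI}$ denote relative Fisher information, and let $W_2$ be the quadratic Wasserstein distance, which may be infinite.

**(F1)** $W_2^2(\alpha,\mathcal N(m,I))\le2\,\mathrm{KL}(\alpha\|\mathcal N(m,I))$ (Talagrand, 1996).

**(F2)** If $\mathrm{KL}(\cdot\|\pi)\le\frac C2\mathrm{FI}(\cdot\|\pi)$, then

$$\mathrm{KL}(\alpha*\mathcal N_v\|\pi*\mathcal N_v)\le(1+v/C)^{-1}\mathrm{KL}(\alpha\|\pi)$$

(Klartag & Ordentlich, 2024, Theorem 1.6). For $\pi=\mathcal N(m,I)$ one may take $C=1$ (Gross, 1975).

**(F3)** If $\pi$ has a smooth positive log-concave density and $\alpha$ has a density with finite second moment, then $\mathrm{KL}(\alpha\|\pi)\le W_2(\alpha,\pi)\sqrt{\mathrm{FI}(\alpha\|\pi)}$ (Otto & Villani, 2000).

**(F4)** A Markov kernel whose rows are pairwise within total variation $\kappa$ contracts relative entropy by the factor $\kappa$ (Del Moral et al., 2003). Applied to $K_t^{(\tau_t)}$, this gives $h_t\le\tau_t$.

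**(F5)** For probability measures $\alpha,\alpha',\pi$ and $v>0$,

$$\mathrm{KL}(\alpha*\mathcal N_v\|\pi*\mathcal N_v)\le\mathrm{KL}(\alpha'\|\pi)+W_2^2(\alpha,\alpha')/(2v).$$

This is a shifted-divergence inequality (Altschuler & Chewi, 2025), and we recall its proof. Couple $U\sim\alpha$ with $U'\sim\alpha'$, and let $Z$ be an independent standard Gaussian. By the chain rule and convexity, the law of $(U',U+\sqrt vZ)$ has relative entropy at most $\mathrm{KL}(\alpha'\|\pi)+\mathbb E\|U-U'\|^2/(2v)$ with respect to $\pi(du')\,\mathcal N(u',vI)$. Keep the second coordinate and optimize the coupling.

## C Proofs of theoretical results

For a law $\nu$ and $u\ge1$, let $\nu^{[u]}$ be the law of $B_t^{1/2}X+\sqrt uZ$, where $X\sim\nu$ and $Z$ is an independent standard Gaussian. Lemma 1 and data processing give

$$\mathrm{KL}(K_{t'}p\|q_0)\le\mathrm{KL}(p^{[r]}\|q_0^{[r]}). \tag{6}$$

### C.1 Proof of Theorem 1 and Corollary 1

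Let $\nu_k=K_t^{(k)}p$ and $H_k=\mathrm{KL}(\nu_k\|q_0)$. Put

$$\ell_k=\sqrt{H_{k-1}-H_k},\qquad S_k=\ell_1+\dots+\ell_k,\qquad S_0=0.$$

We use the following lemma, proved in Appendix C.2.

**Lemma 2 (Shortcut).** *For all $k\ge1$ and $1\le u<r$,*

$$\mathrm{KL}(K_{t'}p\|q_0)\le H_k+\frac{\ell_k^2}{u}+\frac{S_{k-1}^2}{r-u}.$$

*Proof of Theorem 1.* Define

$$G=H_0-\mathrm{KL}(K_{t'}p\|q_0)\ge0,\qquad \Delta_k=S_k^2+r\big(G-(H_0-H_k)\big).$$

Then $\Delta_0=rG$, and

$$\Delta_k-\Delta_{k-1}=2S_{k-1}\ell_k-(r-1)\ell_k^2. \tag{7}$$

**Step 1: $\Delta_k\ge0$ for every $k$.** We argue by induction. If $(r-1)\ell_k\le S_{k-1}$, then Eq. (7) gives $\Delta_k\ge\Delta_{k-1}\ge0$.

Otherwise $u=r\ell_k/S_k$ lies in $(1,r]$. Apply Lemma 2 with this $u$, or let $u\uparrow r$ if $S_{k-1}=0$. The result is $H_0-G\le H_k+S_k^2/r$, which says that $\Delta_k\ge0$.

**Step 2: A potential function.** Let $\Psi_k=S_k^2+\gamma\Delta_k$, so that $\Psi_k\ge S_k^2$. We have $\gamma(r-1)=r+1$ and $(1+\gamma)/r=\gamma-1$. Eq. (7) therefore gives

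$$\Psi_k-\Psi_{k-1}=2(1+\gamma)S_{k-1}\ell_k-r\ell_k^2\le\frac{(1+\gamma)^2}{r}S_{k-1}^2=(\gamma^2-1)S_{k-1}^2.$$

Hence $\Psi_1\le\Psi_0=\gamma rG$, and $\Psi_k\le\gamma^2\Psi_{k-1}$ for every $k$. It follows that $\Psi_n\le\gamma^{2n-1}rG$. By Step 1,

$$H_0-H_n\le G+S_n^2/r\le(1+\gamma^{2n-1})G.\qquad\square$$

*Proof of Corollary 1.* If $h_t\le n$, then $H_0-H_n\ge H_0/2$, so $G\ge H_0/(4\gamma^{2n})$. This holds for every initial law of finite relative entropy. Iterating,

$$\mathrm{KL}(K_{t'}^{(N)}p\|q_0)\le e^{-N/(4\gamma^{2n})}\,\mathrm{KL}(p\|q_0).$$

Thus $h_{t'}\le\lceil4\gamma^{2n}\log2\rceil\le4\gamma^{2n}$. By Pinsker's inequality, relative entropy at most $1/8$ implies total variation at most $1/4$. This gives Eq. (5). □

### C.2 Proof of Lemma 2

**Step 1: One reverse step.** Let $Y\sim\alpha$, where $\mathrm{KL}(\alpha\|q_0^{[1]})<\infty$. Draw $X'$ by Eq. (3), and let $\nu$ be its law. Suppose that $\ell\ge0$ and $\ell^2\ge\mathrm{KL}(\alpha\|q_0^{[1]})-\mathrm{KL}(\nu\|q_0)$. We claim that, for $u\ge1$,

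$$W_2(\alpha,\nu^{[1]})\le\sqrt2\,\ell,\qquad \mathrm{KL}(\alpha*\mathcal N_{u-1}\|q_0^{[u]})\le\mathrm{KL}(\nu\|q_0)+\ell^2/u. \tag{8}$$

Compare the law of $(X',Y)$ with $q_0(dx)\,\mathcal N(B_t^{1/2}x,I)$. The conditional law of the first coordinate given the second is the same under both. Their relative entropy is therefore $\mathrm{KL}(\alpha\|q_0^{[1]})$. Let $\alpha_x$ be the law of $Y$ given $X'=x$. The chain rule in the other order gives

$$\int\mathrm{KL}\big(\alpha_x\|\mathcal N(B_t^{1/2}x,I)\big)\,\nu(dx)\le\ell^2.$$

The first bound in Eq. (8) follows from (F1) and the joint convexity of $W_2^2$.

Now add independent noise $\mathcal N_{u-1}$ to $Y$, and apply (F2) conditionally on $X'$. The new pair has relative entropy at most $\mathrm{KL}(\nu\|q_0)+\ell^2/u$ with respect to $q_0(dx)\,\mathcal N(B_t^{1/2}x,uI)$. Keeping the second coordinate proves the second bound.

**Step 2: Joining the iterations.** Data processing gives $\mathrm{KL}(\nu_{j-1}^{[1]}\|q_0^{[1]})\le H_{j-1}$. So Eq. (8) applies with $(\alpha,\nu,\ell)=(\nu_{j-1}^{[1]},\nu_j,\ell_j)$.

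Use its first bound for $j<k$, together with the triangle inequality and the fact that convolution does not increase $W_2$. Use its second bound for $j=k$. This gives

$$W_2(p^{[u]},\nu_{k-1}^{[u]})\le\sqrt2\,S_{k-1},\qquad \mathrm{KL}(\nu_{k-1}^{[u]}\|q_0^{[u]})\le H_k+\ell_k^2/u.$$

Apply (F5) with $\alpha=p^{[u]}$, $\alpha'=\nu_{k-1}^{[u]}$, $\pi=q_0^{[u]}$ and $v=r-u$. Eq. (6) completes the proof. □

### C.3 Proof of Proposition 1

**Proof of (i).** Let $X\sim q_0$, $Y_1=B_t^{1/2}X+Z$ and $Y_r=Y_1+\sqrt{r-1}\,Z'$, with independent standard Gaussians $Z,Z'$. By Lemma 1, $K_t$ is a conditional expectation operator composed with its adjoint. Hence $\lambda_t$ is the squared maximal correlation of $(X,Y_1)$, and $\lambda_{t'}$ is at most that of $(X,Y_r)$.

Let $\phi$ be a centered square-integrable function of $Y_r$. Put $\phi_1=\mathbb E[\phi\mid Y_1]$ and $\phi_0=\mathbb E[\phi\mid X]=\mathbb E[\phi_1\mid X]$. Given $X$, the Gaussian pair $(Y_1,Y_r)$ has squared maximal correlation $1/r$. Averaging over $X$ gives

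$$\mathbb E\phi^2-\mathbb E\phi_0^2\ge r\,(\mathbb E\phi_1^2-\mathbb E\phi_0^2).$$

Also $\mathbb E\phi_0^2\le\lambda_t\mathbb E\phi_1^2$. Together these give $\lambda_t\mathbb E\phi^2\ge(\lambda_t+r(1-\lambda_t))\mathbb E\phi_0^2$, which proves the inequality.

For a Gaussian prior with covariance $vI$, one has $\lambda_t=\beta_t/(\beta_t+v^{-1}+\lambda_{\min}(Q))$. This gives equality.

**Proof of (ii).** Put $n=h_t$, and take any $\alpha$ with $H_0:=\mathrm{KL}(\alpha\|q_0^{[1]})<\infty$. Let $\nu_1$ be the law obtained from $\alpha$ by the reverse step, and let $\nu_{j+1}=K_t\nu_j$. For $j\ge1$, put $H_j=\mathrm{KL}(\nu_j\|q_0)$ and $\ell_j=\sqrt{H_{j-1}-H_j}$.

Group the indices $j\ge2$ into blocks of length $n$. The entropy halves over each block, so Cauchy–Schwarz gives

$$\sum_{j\ge1}\ell_j\le\sqrt{H_0}+\sum_{i\ge0}\sqrt{n2^{-i}H_0}\le\sqrt{20nH_0}.$$

The laws $\nu_j^{[1]}$ converge to $q_0^{[1]}$ in total variation. Eq. (8) and lower semicontinuity of $W_2$ then give $W_2^2(\alpha,q_0^{[1]})\le40nH_0$.

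The measure $q_0^{[1]}$ is smooth and log-concave, so (F3) yields the hypothesis of (F2) with $C=80n$. By (F2) and Eq. (6), each iteration of $K_{t'}$ divides relative entropy by at least $1+(r-1)/(80n)$. Bernoulli's inequality finishes the proof. □

### C.4 Proof of Theorem 2

**Step 1: The atoms.** Put

$$\mu=1-\omega<\tfrac12,\qquad \xi=\mu^2/10,\qquad \zeta=(2\omega-1)^2/(4\omega).$$

Define angles $0=\varphi_0<\varphi_1<\dots<\varphi_n<\pi/2$ by $\sin\varphi_n=1/(2\omega)$ and $\tan\varphi_k=\mu^{n-k}\tan\varphi_n$ for $k\ge1$. Set

$$U=\frac{\sqrt{\mu\xi/2}}{\varphi_1},\qquad M=\Big\lfloor\frac{U\sqrt\zeta}{2}\Big\rfloor-1,\qquad U_a=\sqrt{U^2+2a}.$$

For large $n$ we have $M\ge c_\omega\mu^{-n}$ and $2\le U\le U_a\le\sqrt2\,U$ for all $a\in[0,M+1]$.

Write $P(a,\varphi)=(a,\ U_a\sin\varphi,\ U_a\cos\varphi)$. The set $\mathcal S$ consists of the following atoms, where $1\le i\le M$:

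- the *ridge* atoms $P(i,0)$, of level $0$;
- the atoms $P(i\pm\xi,\varphi_k)$, of level $k$, for $1\le k\le n$;
- the atom $x^*=P(0,\pi/2)$, of level $n+1$.

Let $x^\circ=P(M,0)$.

**Step 2: The small-noise limit.** Fix a prior with support $\mathcal S$, and let $\sigma_y,y\to0$. Since $x^*$ is the only atom with third coordinate zero, $q_0(\{x^*\})\to1$.

By Eq. (1), the forward step from $x$ converges in probability to $(x_1,x_2,\mu x_3)$. The reverse step selects an atom nearest to this point with probability tending to $1$. For $x=P(a,\varphi)$, the squared distance from this point to $P(a',\varphi')$ equals, up to a term independent of $(a',\varphi')$,

$$\Phi(a',\varphi')=(a'-a)^2+2a'-2U_aU_{a'}\,\kappa(\varphi,\varphi'),$$

where

$$\kappa(\varphi,\varphi')=\sin\varphi\sin\varphi'+\mu\cos\varphi\cos\varphi'\in[0,1].$$

At horizon $T^*$ the same holds with $\mu$ replaced by $0$ in $\kappa$.

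**Step 3: The horizon $T^*$ is slow.** From $P(i,0)$ we have $\kappa=0$, so $\Phi=(a'-i+1)^2+2i-1$. Its unique minimizer in $\mathcal S$ is $P(i-1,0)$, or $x^*$ if $i=1$. With probability tending to $1$, the chain started at $x^\circ$ thus avoids $x^*$ during its first $M-1$ iterations. If $p(\{x^\circ\})\ge1/3$, the total variation distance is at least $1/3-o(1)$ at all these times. Hence $\tau_{T^*}(p)\ge M$.

**Step 4: At horizon $t$ the level increases.** We show that, from an atom of level $k\le n$, no atom of level at most $k$ minimizes $\Phi$. On $[0,M+1]$,

$$\partial_{a'}\Phi=2\big(a'-a+1-\kappa U_a/U_{a'}\big),\qquad \partial_{a'}^2\Phi=2+2\kappa U_a/U_{a'}^3\le4.$$

Consequently, for $1\le j\le M$,

$$\min_\pm\Phi(j\pm\xi,0)\le\Phi(j,0)-\xi\,|\partial_{a'}\Phi(j,0)|+2\xi^2. \tag{9}$$

*Level $0$.* Here $a$ is an integer and $\kappa(0,0)=\mu$. The number $\mu U_a/U_j$ lies in $[\mu/\sqrt2,\sqrt2\mu]$, so its distance from the integers is at least $\mu/2$. Thus $|\partial_{a'}\Phi(j,0)|\ge\mu$. Changing the angle from $0$ to $\varphi_1$ raises $\Phi$ by at most

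$$4U^2\mu(1-\cos\varphi_1)\le U^2\varphi_1^2=\mu\xi/2.$$

Since $-\mu\xi+2\xi^2+\mu\xi/2<0$, one of the atoms $P(j\pm\xi,\varphi_1)$ is strictly better than $P(j,0)$.

*Levels $1\le k<n$.* Now $\kappa(\varphi_k,\varphi')=m_k\cos(\varphi_{k+1}-\varphi')$ for some $m_k\ge\mu$. A candidate of level between $1$ and $k$ is strictly improved by changing its angle to $\varphi_{k+1}$.

For a ridge candidate, first shift $j$ to the better of $j\pm\xi$. By Eq. (9), this costs at most $2\xi^2$. Changing the angle to $\varphi_{k+1}$ then gains at least

$$2U^2\mu(1-\cos\varphi_1)\ge\mu U^2\varphi_1^2/2=\mu^2\xi/4>2\xi^2.$$

*Level $n$.* For $\varphi'\le\varphi_n$,

$$\kappa(\varphi_n,\varphi')\le\kappa(\varphi_n,\varphi_n)=1-\omega+\frac1{4\omega}=\kappa(\varphi_n,\pi/2)-\zeta.$$

Using $U_{a'}-U\le a'/U$, we obtain

$$\Phi(0,\pi/2)-\Phi(a',\varphi')\le a^2+2U_a(U_{a'}-U)-2U^2\zeta\le4(M+1)^2-2U^2\zeta<0.$$

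Finally, the unique minimizer from $x^*$ is $x^*$ itself.

The first iteration from any point of $\mathbb R^3$ lands in $\mathcal S$. After $n+2$ iterations, the chain is therefore at $x^*$ with probability tending to $1$, uniformly in the initialization. Hence $\tau_t\le n+2$. □

### C.5 Proof of Theorem 3

We first reduce the problem to finite geometry. Let $\mathcal S\subset\mathcal W$ be finite, of diameter at most $D$. Let $E:\mathcal S\to[0,\infty)$ and $\Lambda>0$. We *realize* $(\mathcal S,E)$ at horizon $t'$ by choosing the posterior

$$q_0\propto\sum_{x\in\mathcal S}e^{-\Lambda E(x)}\,\delta_{\sqrt{2\Lambda/\beta_{t'}}\;x}.$$

Dividing these weights by the likelihood gives a prior with this posterior. We label the atoms by $x\in\mathcal S$ and define

$$J_\rho(x,x')=E(x')+\rho\|x'\|^2-2\rho\langle x,x'\rangle.$$

**Lemma 3 (Low temperature).** *Run the chain at any horizon $t$, and put $\rho=\beta_t/\beta_{t'}$. If $J_\rho(x,x')\ge\min J_\rho(x,\cdot)+m$ with $m>0$, then the probability of moving from $x$ to $x'$ is at most*

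$$e^{-\Lambda m/2}+e^{-\Lambda m^2/(16\rho D^2)}.$$

*Proof.* On $\mathcal W$, the matrix $B_t$ acts as $\beta_tI$. Given the channel noise $Z$, Eq. (3) assigns to $x'$ a weight proportional to

$$\exp\big(-\Lambda J_\rho(x,x')+\sqrt{2\Lambda\rho}\,\langle Z,x'\rangle\big).$$

Let $x''$ minimize $J_\rho(x,\cdot)$. The ratio of the weights of $x'$ and $x''$ is at most $e^{-\Lambda m/2}$, unless $\sqrt{2\Lambda\rho}\langle Z,x'-x''\rangle>\Lambda m/2$. The Gaussian tail bound controls this event. □

**The staircase.** Fix $1<\rho_0\le r$, and let $\gamma=(r+1)/(r-1)$. Choose $\theta\in(0,1/2)$, depending only on $\rho_0$ and $r$, such that

$$r\theta\le\tfrac12,\qquad \rho_0(1-\theta)-1\ge2\theta. \tag{10}$$

For integers $L,M\ge2$, put

$$g=\gamma^{1-1/L},\qquad \epsilon_0=0,\qquad \epsilon_k=g^{k-L}\quad(1\le k\le L),$$

$$\eta=4r\epsilon_1^2/\theta,\qquad V_i=(1+\eta)^i.$$

Since $\gamma^{-L}\le\epsilon_1\le\gamma^{2-L}$, we have $\eta\asymp\gamma^{-2L}$, with constants depending only on $\rho_0$ and $r$.

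Choose $u_1,\dots,u_{M+1}\in\mathbb R^{M+1}$ with orthogonal increments, so that $\langle u_i,u_j\rangle=V_{\min(i,j)}$. For $1\le i\le M$, the atoms and their energies are

$$v_i=u_i+\theta(u_{i+1}-u_i),\qquad E(v_i)=(1+\theta\eta)V_i,$$

$$x_{i,k}=(1-\epsilon_k)u_i,\qquad E(x_{i,k})=(1-\epsilon_k^2)V_i\qquad(1\le k\le L).$$

The *ridge* atoms $x_{i,0}:=v_i$ have level $0$, and $x_{i,k}$ has level $k$. All the $x_{i,L}$ are the same atom, the origin, whose energy is zero.

Put $m=\theta\eta^2/2$. We call a move from $x$ to $x'$ *excluded* if $J_\rho(x,x')\ge\min J_\rho(x,\cdot)+m$. The following lemma is proved in Appendix C.6.

**Lemma 4 (Staircase dynamics).** *There is $L_0=L_0(\rho_0,r)\ge2$ such that the following hold for all $L\ge L_0$ and $M\ge2$.*

*(a) Every nonzero atom has energy at least $1-1/\gamma$. For every $\rho>0$, all moves away from the origin are excluded.*

*(b) If $\rho_0\le\rho\le r$, every move from level $k<L$ to a level at most $k$ is excluded.*

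*(c) Let $\rho=1$. From $v_i$ with $i\ge2$, every move except the one to $v_{i-1}$ is excluded. From $v_1$, no ridge atom minimizes $J_1$. From an atom of positive level, the origin is the only minimizer.*

*(d) If $\rho\le1/\rho_0$, the origin is the only minimizer from every atom.*

*Proof of Theorem 3.* All constants below depend only on $r$. Realize the staircase at $t'$, with

$$\rho_0=r,\qquad L=n-1,\qquad M=\Big\lfloor\frac{\log H}{4\eta}\Big\rfloor,\qquad \Lambda=\frac{H^{3/4}}4.$$

Then $M\asymp\gamma^{2n}\log H$, so the staircase fits in $\mathcal W$ if $C_r$ is large enough. Because $H\ge\gamma^{20n}$, the numbers $n$, $M$ and $|\mathcal S|=ML+1$ are all at most $H$ once $n_r$ is large.

All energies and squared norms are at most $V_{M+1}\le e^{\eta(M+1)}\le2H^{1/4}$. Hence $D^2\le8H^{1/4}$. Moreover, $m^2\ge c\gamma^{-8n}\ge cH^{-2/5}$.

By Lemma 3, at either horizon each excluded move has probability at most $2e^{-cH^{1/10}}$. The probability of any excluded move in the first $\max(n,M)$ iterations is thus at most $2H^2e^{-cH^{1/10}}$. This is at most $1/8$ for large $n_r$. Lemma 4(a) similarly gives $q_0(\{0\})\ge7/8$.

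At horizon $t$ we have $\rho=r$. The first iteration lands on an atom. By Lemma 4(a,b), the chain is at the origin after $L+1=n$ iterations with probability at least $7/8$. Its total variation distance from $q_0$ is then at most $1/8$, so $\tau_t\le n$.

At horizon $t'$ we have $\rho=1$. Let $p$ be the point mass at the atom $v_M$. Then

$$\mathrm{KL}(p\|q_0)=\Lambda E(v_M)-\log q_0(\{0\})\le H/2+\log(8/7)\le H.$$

By Lemma 4(c), after $N<M$ iterations the chain is at $v_{M-N}$ with probability at least $7/8$. Its distance from $q_0$ is then at least $3/4$. Hence $\tau_{t'}(p)\ge M$.

Finally, Pinsker's inequality gives $\tau_{t'}(p)\le h_{t'}\lceil\log_2(8H)\rceil$. Therefore $h_{t'}\ge c_r\gamma^{2n}$. □

### C.6 Proof of Lemma 4

Take $L$ large enough that $2\eta\le\epsilon_1$ and $\eta<1-1/\rho_0$. We use $J_\rho(x,0)=0$ and the inner products

$$\langle v_i,u_j\rangle=\begin{cases}V_j,&j\le i,\\(1+\theta\eta)V_i,&j>i,\end{cases}\qquad \langle v_i,v_j\rangle=\begin{cases}(1+\theta^2\eta)V_i,&j=i,\\(1+\theta\eta)V_{\min(i,j)},&j\ne i.\end{cases}$$

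Define

$$f(\epsilon,\epsilon')=1-\rho+2\rho\epsilon-2\rho\epsilon\epsilon'+(\rho-1)\epsilon'^2.$$

For every $\rho>0$, substitution gives

$$J_\rho(x_{i,k},x_{i,k+1})=V_i\,f(\epsilon_k,\epsilon_{k+1})\qquad(0\le k<L), \tag{11}$$

$$J_\rho(x_{i,k},v_j)=V_{j+1}f(\epsilon_k,0)+\eta(1-\theta)V_j\big[\rho(1-\theta)-1-2\rho\epsilon_k\big]\qquad(j<i,\ k\ge0), \tag{12}$$

$$J_\rho(v_i,v_i)=V_i\big[1-\rho+\theta\eta(1-\rho\theta)\big], \tag{13}$$

$$J_\rho(v_i,v_j)\ge V_i\big[1-\rho+\eta(1+\rho-2\rho\theta)\big]\qquad(j>i). \tag{14}$$

**Proof of (a).** Every nonzero atom has energy at least $1-g^{-2}\ge1-1/\gamma$. This exceeds $m$ for large $L$, and $J_\rho(0,x')\ge E(x')$.

**Proof of (b).** Fix $x=x_{i,k}$, and put $f^*=f(\epsilon_k,\epsilon_{k+1})$. It suffices to show that each $x'$ of level at most $k$ satisfies

$$J_\rho(x,x')\ge V(f^*+m)\quad\text{for some }V\in[1,V_i]. \tag{15}$$

Indeed, the right side is at least $\min(0,V_if^*)+m$. By Eq. (11), the value $\min(0,V_if^*)$ is attained either at the origin or at $x_{i,k+1}$.

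Since $V_{j+1}/4\le(1-\theta)V_j\le V_{j+1}$, Eqs. (10) and (12) imply

$$J_\rho(x,v_j)\ge V_{j+1}\big[f(\epsilon_k,0)+\theta\eta/2-2\rho\eta\epsilon_k\big]\qquad(j<i). \tag{16}$$

*Case $k=0$.* By Eqs. (13), (14) and (16), every ridge atom has cost at least $V(1-\rho+\theta\eta/2)$ for some $V\in[1,V_i]$. On the other hand,

$$f^*=1-\rho+(\rho-1)\epsilon_1^2\le1-\rho+\theta\eta/4.$$

As $\theta\eta/4\ge m$, Eq. (15) follows.

*Case $k\ge1$.* Write $\epsilon=\epsilon_k$. The function $f(\epsilon,\cdot)$ decreases on $[0,\epsilon]$, and $f(\epsilon,0)-f(\epsilon,\epsilon)=(\rho+1)\epsilon^2$. There are three kinds of candidate.

- If $x'=x_{j,k'}$ with $1\le k'\le k$, then $J_\rho(x,x')\ge V_{\min(i,j)}f(\epsilon,\epsilon_{k'})$.
- If $x'=v_j$ with $j\ge i$, then $J_\rho(x,x')\ge V_if(\epsilon,0)$.
- If $x'=v_j$ with $j<i$, then Eq. (16) applies, and $2\rho\eta\epsilon\le\rho\epsilon^2$.

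In each case $J_\rho(x,x')\ge Vf(\epsilon,\epsilon)$ for some $V\in[1,V_i]$. Finally,

$$f(\epsilon,\epsilon)-f^*=(g-1)\epsilon^2\big[g+1-\rho(g-1)\big]\ge(g-1)(r-1)(\gamma-g)\epsilon_1^2.$$

Here $g-1\ge\sqrt\gamma-1$ and $\gamma-g\ge(\log\gamma)/L$. The right side is therefore at least $c\eta/L$. It exceeds $m$ for large $L$, because $\eta$ decays exponentially in $L$. This proves Eq. (15).

**Proof of (c).** Every atom $x$ satisfies $\langle x,u_j\rangle\le V_j$. Thus, for $k\ge1$,

$$J_1(x,x_{j,k})=2(1-\epsilon_k)\big(V_j-\langle x,u_j\rangle\big)\ge0. \tag{17}$$

By Eqs. (12)–(14), $J_1(v_i,v_j)$ equals $-\theta(1-\theta)\eta V_j$ for $j<i$, and it is positive for $j\ge i$. For $i\ge2$, the minimizer is therefore $v_{i-1}$, with margin at least $\theta(1-\theta)\eta^2\ge m$. For $i=1$, every ridge atom is worse than the origin.

If $x$ has positive level, then Eq. (17) is strict for $k<L$. Also,

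$$\langle x,v_j\rangle\le(1-\epsilon_1)(1+\theta\eta)V_j\le V_j,$$

so $J_1(x,v_j)>0$. The origin is then the only minimizer.

**Proof of (d).** The computations for (c) show that $J_1(x,x')\ge-\eta E(x')$ for all atoms. Hence, for $x'\ne0$ and $\rho\le1/\rho_0$,

$$J_\rho(x,x')=\rho J_1(x,x')+(1-\rho)E(x')\ge(1-1/\rho_0-\eta)E(x')>0.\qquad\square$$

### C.7 Proof of Theorem 4

Put $\rho_0=\min_j\beta_{t_j}/\beta_{t_{j+1}}$, $r=\beta_{t_1}/\beta_{t_k}$ and $N_0=L=L_0(\rho_0,r)$. For each $i$, realize a staircase of length $M_i$ at horizon $t_i$. Place these staircases in orthogonal subspaces of $\mathcal W$, and let $q_0$ be the product of the resulting measures. By Lemma 1, the blocks evolve independently.

Let $\Lambda\to\infty$. Then $q_0(\{0\})\to1$. By Lemma 3, every move between atoms minimizes $J_\rho$ with probability tending to $1$. At horizon $t_j$, block $i$ has $\rho=\beta_{t_j}/\beta_{t_i}$. Counting the first iteration, which lands on an atom, Lemma 4 gives the following bounds.

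- A block with $i>j$ reaches the origin within $L+1$ iterations.
- A block with $i<j$ reaches it within $2$ iterations.
- Block $j$ reaches it within $M_j+2$ iterations, and needs at least $M_j$ iterations from $v_{M_j}$.

A block that reaches the origin stays there throughout this period, with probability tending to $1$. Hence $M_j\le\tau_{t_j}\le M_j+2$ for large $\Lambda$.

Let $\phi$ be a mean-zero eigenfunction with eigenvalue $\lambda_{t_j}$, and put $N=M_j+2$. Evaluating the $N$-step eigenvalue equation where $|\phi|$ is largest gives

$$\lambda_{t_j}^N\le2\sup_p\|K_{t_j}^{(N)}p-q_0\|_{\rm TV}\longrightarrow0.\qquad\square$$

### C.8 Proof of Proposition 2

Write $\Gamma\alpha=\alpha*\mathcal N(0,\delta^2I)$. All limits below are in total variation as $\delta\to0$.

The posterior and the reverse step in Eq. (1) both reweight the prior by a bounded, positive, continuous function. Across a mixture component, this function tends in mean to its value at the center. For the reverse step, the convergence is uniform for $w$ in compact sets. The forward step does not depend on the prior, and it preserves tightness. Consequently

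$$q_0^\delta-\Gamma q_0\to0,\qquad K_{t,\delta}\,p-\Gamma K_tp\to0,$$

where the second limit is uniform over tight families.

By Lemma 1, $x\mapsto K_t(x,\cdot)$ is continuous in total variation. Thus $K_t\Gamma\alpha-K_t\alpha\to0$, uniformly over laws $\alpha$ on the atoms. Induction on $N$ now gives $K_{t,\delta}^{(N)}p-\Gamma K_t^{(N)}p\to0$, uniformly over tight families.

Finally, the mixture components become mutually singular in the limit. Hence $\|\Gamma\alpha-\Gamma q_0\|_{\rm TV}\to\|\alpha-q_0\|_{\rm TV}$, uniformly over laws $\alpha$ on the atoms. Taking $\alpha=K_t^{(N)}p$ completes the proof. □
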